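# LIMITS OF CAPACITY PERTURBATION IN THE COMPUTATION OF MAXIMAL FLOWS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The following question concerns the simplex method of Fulkerson and Dantzig for maximal flows in undirected networks:

> "Suppose ties are removed by a slight change in the capacities, chosen as well as possible for the given network. How many steps can the method take if the entering arcs are chosen arbitrarily?"

For networks with $n$ nodes and $O(n^2)$ arcs of unit capacity, parallel arcs allowed, the worst case is $2^{n^{1/2+o(1)}}$. We construct networks on which every perturbation admits $2^{\Omega(\sqrt n)}$ steps from the zero flow. We also show that every network in this class has a perturbation admitting only $2^{O(\sqrt{n\log n})}$ steps. The perturbation proposed by Fulkerson and Dantzig has worst case $2^{\Theta(n)}$, however the arcs are numbered. If the capacities are left alone and ties are broken at random, the expected number of steps on such networks is polynomial for every entering rule.

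---

Fulkerson and Dantzig [7] give two ways to make their method terminate. One adds $10^{-i}$ to the capacity of the $i$th arc, and the other breaks ties at random. They advise against the first because experience suggests it is unnecessary. We show that it can be harmful, and that no other slight change of the capacities yields a polynomial bound. Section I states the results and describes the example. Section II proves the lower bounds, and section III the upper bounds.

Exponentially long computations for the minimum cost network simplex method go back to Zadeh [11], and exponentially long degenerate ones to Cunningham [4]. Our doubling recursion, and the device of driving a subnetwork forward and then backward, come from Zadeh's examples. For maximal flows, the entering rule of Goldfarb and Hao [8] needs at most $nm$ steps on a network with $m$ arcs, so our lower bounds necessarily concern the free choice of entering arcs permitted in [7]. Cunningham's strongly feasible trees [3] amount to perturbing the conservation equations. They give a bound polynomial in $n$ and the flow value (see [1, Chapter 11]). Our example shows that perturbing the capacities of undirected arcs cannot achieve this.

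Bounds of the form $2^{\Omega(\sqrt n)}$ are known for policy iteration under arbitrary small perturbations [2] and for a local search method with random weights [9]. In our example all the data equal 1, and the numbers that drive the computation must be extracted from an arbitrary perturbation. Lemma 4 does this and is the main new step.

## I. Description of Results and Example

A network is connected and undirected. It has $n$ nodes, $m$ arcs, a source $A$, a sink $B$, and positive integer capacities. Parallel arcs are allowed. An arc may carry flow in either direction up to its capacity, except that flow may not enter $A$ or leave $B$. The maximal flow value is denoted by $v$.

We recall the method. A *state* consists of two disjoint trees, $T_A$ containing $A$ and $T_B$ containing $B$, which together reach all nodes. Each remaining arc is either *barred*, meaning saturated in a specified direction, or *idle*, meaning that it carries nothing. Conservation fixes the flow in the tree arcs, and this flow is required to be feasible. By the theorem in [7], the flow in a tree arc is a *signed sum* of capacities of barred arcs, that is, a sum in which each occurs with coefficient $0$, $1$ or $-1$.

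A *step* introduces an arc joining the two trees, which is either

(a) idle, or

(b) barred, with its flow directed from $T_B$ to $T_A$.

As much flow as possible is sent along the resulting chain from $A$ to $B$. An arc of the chain that is then saturated in the direction of the chain is barred. There is a *tie* if several arcs qualify. When no step is available, the flow is maximal. A *run* is a sequence of steps that starts from the zero flow and, as prescribed in [7], uses (b) only when (a) is unavailable.

A *perturbation* adds real numbers $\delta_e$ to the capacities, with $\sum_e|\delta_e|\le 1/4$. It is *generic* if no nontrivial signed sum of the new capacities vanishes. In that case no tree arc is ever saturated, so there are no ties and every step increases the flow value. The perturbation $10^{-i}$ is generic.

**Theorem 1.** *For all sufficiently large even $n$ there is a network with $n$ nodes and at most $6n^2$ arcs, all of capacity 1, with the following properties.*

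(i) *Under every perturbation, some run has at least $2^{\sqrt n/100}$ steps.*

(ii) *Under the perturbation $10^{-i}$, with any numbering of the arcs, some run has at least $2^{n/8-1}$ steps.*

The starting trees and entering arcs of these runs depend on the perturbation. For a generic perturbation nothing else is chosen. For other perturbations, (i) also chooses how ties are resolved.

**Theorem 2.** *In any network, under any generic perturbation, every run has at most $(m+v+1)2^n$ steps. Moreover, there is a generic perturbation under which every run has at most $(m+v+1)\,2^{O(\sqrt{n\log n})}$ steps. The implied constant is absolute.*

**Theorem 3.** *Leave the capacities unperturbed and resolve each tie by a fresh, uniformly random choice. For any rule that selects entering arcs from the past history, the expected number of steps is at most $v+(v+1)mn$.*

For unit capacities $v\le m$, so these theorems give the assertions of the summary.

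To build the example, write $n=2h+4$. Take nodes $A,B,P,Q$, *left* nodes $x_1,\dots,x_h$, and *right* nodes $y_1,\dots,y_h$. Put $C=2h^2+1$ and form a network $N'$ as follows.

| Endpoints | Arcs |
|---|---|
| $x_i,y_j$, for all $i,j$ | two, each of capacity $1$ |
| $P,x_i$, for all $i$ | two, each of capacity $2h-1$ |
| $y_j,Q$, for all $j$ | two, each of capacity $2h-1$ |
| $A,P$ and $Q,B$ | one each, of capacity $C$ |
| $A,Q$ and $P,B$ | one each, of capacity $2C$ |

The network $N$ of Theorem 1 is obtained by replacing each arc of capacity $c$ by a *bundle* of $c$ parallel unit arcs. It has $22h^2-4h+6\le 6n^2$ arcs.

The first three rows form the *core* of $N'$. We regard the core as a network with source $P$ and sink $Q$, in which all arcs may be used in either direction. Its arcs come in parallel *pairs*.

Saturating the two arcs of every pair in opposite directions gives a circulation. After a perturbation, conservation fails slightly at each node, and a step of the method transfers a subtree's small excess from one tree to the other.

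For instance, suppose that left nodes $u_1,u_2,u_3$ have excesses $\epsilon,2\epsilon,4\epsilon$ and hang from $P$. Suppose that right nodes $w_1,w_2,w_3$ have the opposite excesses and hang from $Q$. The following steps are then possible, and each gains $\epsilon$.

| Step | Node moved | New parent | Carried along |
|---|---|---|---|
| 1 | $u_1$ | $w_2$ | |
| 2 | $w_1$ | $u_2$ | |
| 3 | $u_2$ | $w_3$ | $w_1$ |
| 4 | $w_2$ | $u_3$ | $u_1$ |
| 5 | $u_1$ | $w_3$ | |
| 6 | $w_1$ | $u_3$ | |

Steps 3 and 4 return $u_1$ and $w_1$ to their original trees, and each further level doubles the work. We shall show that every generic perturbation provides many such levels, with sets of nodes in place of single nodes.

## II. Proof of the Lower Bounds

Fix a generic perturbation of $N$, and give each arc of $N'$ the total capacity of its bundle. A nontrivial signed sum of these capacities is nonzero and lies within $1/4$ of its unperturbed value. We first show that it suffices to work in the core, from a starting state of our choice.

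**Lemma 1.** *Suppose the core has a sequence of $t$ steps beginning at a state with no idle arcs. Then $N$ has a run with at least $t+2$ steps.*

*Proof.* Continue the sequence until it stops at a state $\tau$ with maximal flow. All its steps are of type (b).

Let $F^*$ be the total capacity of the arcs $x_iy_j$, so that $|F^*-2h^2|\le1/4$. The pairs at $P$ and $Q$ are large enough to carry this flow. Hence in $\tau$ all arcs $x_iy_j$ are saturated from left to right, and by genericity they are barred. It follows that one arc of each pair $Px_i$ is a tree arc and the other is barred. The pair carries at least $2h-1/4$, which exceeds the capacity of either arc, so the barred arc is directed toward $x_i$. The same holds symmetrically at $Q$. Call these barred arcs the *first* arcs of their pairs.

We construct a run in $N'$. Start with $T_A$ consisting of $AP$ and the first arcs at $P$, and $T_B$ consisting of $QB$ and the first arcs at $Q$. Take the arcs $x_iy_j$ one at a time, introduce each, and send flow along $A,P,x_i,y_j,Q,B$ until it is barred. If a first arc is barred in the meantime, introduce its idle partner and continue along the same sequence of nodes.

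A partner never carries more than $5/4$, and $AP$ and $QB$ never carry more than $F^*$. None of these arcs is therefore saturated. All the steps are of type (a), and they leave the core in state $\tau$.

Next introduce $PB$, which causes $AP$ to be barred. Then introduce $AQ$, which causes $QB$ to be barred. No idle arcs remain. The core tree containing $Q$ is now part of $T_A$, and the core tree containing $P$ is part of $T_B$.

We can now retrace the core sequence backward. Suppose a core step introduced $e$ and barred $f$. After that step, $f$ carries flow from the tree of $P$ to the tree of $Q$, which now means from $T_B$ to $T_A$. Introducing $f$ gives the same core chain in the opposite direction. Sending back the same amount restores the earlier flow and bars $e$.

The arcs $AQ$ and $PB$ do not interfere. If the core carries $F$ from $P$ to $Q$, then $|F|\le F^*$. The flow in $PB$ is the capacity of $AP$ minus $F$, hence at most $2C-3/4$, and the same bound holds for $AQ$. This gives a run of at least $t+2$ steps in $N'$.

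It remains to imitate this run in $N$. Represent an idle or barred arc by a bundle whose members are all idle, or all barred in the same direction. Represent a tree arc by a bundle with exactly one tree member.

To imitate a step, introduce one member of the entering bundle and send flow. If a member is barred before its whole bundle is saturated in the direction of the chain, introduce another member of that bundle. Take an idle member if possible, and otherwise one barred in the opposite direction. The new chain has the same nodes. The imitation ends when a whole bundle is saturated, which is exactly when the step in $N'$ ends.

The priority of (a) over (b) is respected. Until $QB$ is barred, the flow in each bundle only increases in a fixed direction, so all steps are of type (a). Afterward no bundle is wholly idle. An idle arc joining the two trees can then belong only to the bundle just interrupted, and there we give idle members preference. ∎

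An *orientation* directs the two arcs of each core pair in opposite ways. Saturate all core arcs accordingly. For a set $D$ of left and right nodes, let its *excess* $b(D)$ be its inflow minus its outflow. The unperturbed capacities cancel in pairs, so
$$0<|b(D)|\le 1/4\qquad(D\ne\emptyset).$$

Call each set $\{x_i,y_i\}$ a *cell*. A *ladder of height $k$* is an orientation together with disjoint unions of cells $U_1,W_1,\dots,U_k,W_k$ such that $b(U_j)>0>b(W_j)$ for all $j$, and
$$\min\{|b(U_j)|,|b(W_j)|\}\ \ge\ 2\max\{|b(U_{j-1})|,|b(W_{j-1})|\}\qquad(1<j\le k).$$
Summing a geometric series gives
$$b(U_j)>\sum_{i<j}|b(W_i)|,\qquad |b(W_j)|>\sum_{i<j}b(U_i).\tag{1}$$

**Lemma 2.** *If there is a ladder of height $k$, then $N$ has a run with at least $2^k$ steps.*

*Proof.* Assign to every left and right node an adjacent parent in the core, so as to form two trees rooted at $P$ and $Q$. Such an assignment determines a state with no idle arcs, as follows.

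Let $z$ have parent $z'$, and let $D$ consist of $z$ and its descendants. If $b(D)>0$, use the arc directed from $z'$ to $z$ as the tree arc and lower its flow by $b(D)$. If $b(D)<0$, use the oppositely directed arc and lower its flow by $|b(D)|$. Bar all other arcs as oriented. Every subtree is now balanced, so conservation holds. The flow is feasible because $|b(D)|\le1/4$.

Choose a left node $u_j\in U_j$ and a right node $w_j\in W_j$. A union of cells spans a connected subnetwork, so we may fix trees inside $U_j$ and $W_j$ rooted at these nodes. Hang all remaining left nodes from $P$ and all remaining right nodes from $Q$.

Only the parents of the $u_j$ and $w_j$ will change. The parent of $u_j$ will always be $P$ or some $w_i$ with $i>j$. The parent of $w_j$ will always be $Q$ or some $u_i$ with $i>j$. By (1), the subtree at $u_j$ always has positive excess and the subtree at $w_j$ negative excess. The subtrees at all other left and right nodes never change. Thus changing one parent exchanges just one tree arc.

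Suppose $u_j$ is in the tree of $P$ and $w_i$ is in the tree of $Q$, where $i>j$. Making $w_i$ the parent of $u_j$ is then a step of type (b). The entering arc is the barred arc directed from $w_i$ to $u_j$. The leaving arc is directed from the old parent to $u_j$, and it becomes saturated when the excess of the subtree has been sent along the chain. The resulting flow is that of the new assignment, which we know is feasible. Symmetrically, $w_j$ can be moved from the tree of $Q$ to a parent $u_i$ in the tree of $P$.

For $i>j$ we define a procedure $M(j,i)$. It assumes that

- $u_1,\dots,u_j,u_i$ lie in the tree of $P$;
- $w_1,\dots,w_j,w_i$ lie in the tree of $Q$;
- the parents of $u_1,w_1,\dots,u_j,w_j$ are $P$, $Q$, or nodes of index greater than $j$.

It makes $u_1,\dots,u_j$ children of $w_i$ and $w_1,\dots,w_j$ children of $u_i$, and changes no other parent. The procedure $M(0,i)$ does nothing. For $j\ge1$:

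1. Perform $M(j-1,j)$.
2. Move $u_j$ to $w_i$. This carries $w_1,\dots,w_{j-1}$ back to the tree of $Q$.
3. Move $w_j$ to $u_i$. This carries $u_1,\dots,u_{j-1}$ back to the tree of $P$.
4. Perform $M(j-1,i)$.

Moving a node does not move any node of higher index, so the assumptions hold at both recursive calls. By induction $M(j,i)$ takes $2^{j+1}-2$ steps.

Start with all $u_j$ hanging from $P$ and all $w_j$ from $Q$. Then $M(k-1,k)$ takes $2^k-2$ steps, and Lemma 1 applies. ∎

*Proof of Theorem 1(ii).* For each cell, call the lowest-numbered unit arc with exactly one end in that cell its *leading arc*. If this arc has number $i$, then in every orientation the cell's excess has absolute value between $\frac89 10^{-i}$ and $\frac{10}9 10^{-i}$. Its sign is determined by the orientation of the pair containing the leading arc.

An arc leads at most two cells, so we can select at least $h/2$ cells with distinct leading arcs. These arcs belong to distinct pairs. Indeed, a pair containing the leading arcs of two cells joins those cells, and its lowest-numbered unit arc then leads both.

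The signs of the selected excesses can therefore be prescribed independently. Their magnitudes differ by factors of at least 8. Making the signs alternate in order of magnitude gives a ladder of height at least $h/4-1/2=n/8-1$. ∎

For an arbitrary perturbation, single cells may all have excesses of about the same size, and we must use cancellation within unions of cells. Define the *scale* of a nonzero number $a$ to be $\lfloor\log_2|a|\rfloor$.

**Lemma 3.** *Let $E$ be a finite set of real numbers. For $a\in E$, let $d(a)$ be the number of different scales among the differences $a-a'$ with $a'\in E\setminus\{a\}$. Then at most $4^r$ elements have $d(a)\le r$.*

*Proof.* We show by induction on $|E|$ that $\sum_a4^{-d(a)}\le1$. This is clear for one element. Otherwise let $\Delta$ be the diameter of $E$, and split $E$ into at most four parts of diameter at most $\Delta/4$.

Each element is at distance at least $\Delta/2$ from an extreme element of $E$. This distance has a larger scale than any distance within its own part. So $d(a)$ exceeds the corresponding number for that part by at least 1. By induction, each part contributes at most $1/4$ to the sum. ∎

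We shall also use a case of Finner's inequality [6]. Suppose events $E_1,\dots,E_K$ are each determined by some of a family of independent random variables, and no variable is used for more than two events. Then
$$\Pr(E_1\cap\dots\cap E_K)\le\prod_i\Pr(E_i)^{1/2}.\tag{2}$$

**Lemma 4.** *For large $h$, every generic perturbation admits a ladder of height at least $\sqrt h/60-1$.*

*Proof.* Put $r=\lfloor(\sqrt h-1)/2\rfloor$, and choose disjoint groups $G_1,\dots,G_{2r}$ of $2r+1$ cells each. For a pair $p$, let $\omega_p$ be the difference of its two capacities. The two orientations of $p$ give net flow $\omega_p$ in opposite directions. Let $\partial D$ denote the set of pairs with exactly one end in $D$.

Choose independent uniform signs $\xi_p$. Put $\theta_{ip}=-1$ if $p$ joins $G_i$ to a group of smaller index, and $\theta_{ip}=1$ otherwise. For a nonempty union $D$ of cells of $G_i$, define
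$$\phi_i(D,\xi)=\sum_{p\in\partial D}\theta_{ip}\,\xi_p\,\omega_p .$$
The set $\partial D$ is nonempty, since it contains pairs at $P$. So $\phi_i(D,\xi)\ne0$ by genericity.

These numbers can be realized simultaneously as excesses. Given at most one set $D_i$ from each group, orient every $p\in\partial D_i$ so that its net flow into $D_i$ is $\theta_{ip}\xi_p\omega_p$. A pair receives two instructions only if it joins $D_i$ to some $D_j$. The instructions then agree, because $\theta_{ip}=-\theta_{jp}$. Orienting the remaining pairs arbitrarily, we obtain
$$b(D_i)=\phi_i(D_i,\xi)\quad\text{for every chosen }D_i.\tag{3}$$

We next show that each group is likely to offer many scales. Fix $i$, and let $\xi^D$ be obtained from $\xi$ by reversing the signs on $\partial D$. The operator $\partial$ respects symmetric differences. Hence, as $D$ ranges over the unions of cells of $G_i$, these operations divide all sign vectors into classes of size $2^{2r+1}$.

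For $g(\xi)=\frac12\sum_p\theta_{ip}\xi_p\omega_p$ we have
$$g(\xi)-g(\xi^D)=\phi_i(D,\xi).$$
Thus $g$ takes distinct values on each class. Apply Lemma 3 to these values. For at most $4^r$ members of the class, which is half of them, do the numbers $\phi_i(D,\xi)$ have $r$ or fewer scales. So with probability at least $1/2$ they have more than $r$ scales.

When this happens, choose one of these scales uniformly, and then choose uniformly a set $D_i$ attaining it. Put $Y_i=\phi_i(D_i,\xi)$. Otherwise put $Y_i=0$. Use independent auxiliary randomness for different groups. The variables $Y_i$ have three properties.

- Each $Y_i$ is nonzero with probability at least $1/2$, and has any given scale with probability at most $1/r$.
- Each $Y_i$ has a symmetric distribution, since replacing $\xi$ by $-\xi$ negates all the $\phi_i$ and preserves their scales.
- Each sign $\xi_p$ affects at most two of the $Y_i$, since a pair meets at most two groups.

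For an integer $s$, put
$$\mu(s)=\sum_{i=1}^{2r}\Pr(Y_i>0\text{ and }Y_i\text{ has scale }s).$$
The first two properties give $\mu(s)\le1$ and $\sum_s\mu(s)\ge r/2$. Scan the integers in increasing order, closing an interval whenever its total $\mu$ reaches 4. Each closed interval has total less than 5, and less than 4 is left over. We therefore obtain $q>r/10-1$ disjoint intervals, each of total at least 4.

Let $I$ be one of them, and let $\pi_i$ be the probability that $Y_i$ is positive with scale in $I$. By the third property and (2), the probability that no $Y_i$ is positive with scale in $I$ is at most
$$\prod_i(1-\pi_i)^{1/2}\le\exp\Bigl(-\tfrac12\sum_i\pi_i\Bigr)\le e^{-2}.$$
The same bound holds for negative values. So with probability at least $1-2e^{-2}>2/3$, the interval $I$ contains the scales of both a positive and a negative $Y_i$.

Fix an outcome in which at least $2q/3$ intervals have this property, and keep every second one of them. From each interval kept, take one positive and one negative $Y_i$. The corresponding sets belong to different groups, so they are disjoint. Scales from different intervals kept differ by at least 2, so the magnitudes differ by a factor greater than 2. By (3), these sets form a ladder, and its height is at least $q/3\ge\sqrt h/60-1$. ∎

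*Proof of Theorem 1(i).* For generic perturbations, combine Lemmas 2 and 4. For large $n$ we have $\sqrt h/60-1\ge\sqrt n/100$.

Any other perturbation is a limit of generic ones. There are only finitely many possibilities for the trees, bars and directions in the first $\lceil2^{\sqrt n/100}\rceil$ steps. One possibility therefore occurs along a subsequence. In the limit, each of its states is still feasible, and each step sends a nonnegative amount and bars an arc saturated in the direction of the chain. The priority of (a) over (b) does not depend on the capacities. Hence this is a run for the limiting perturbation. ∎

## III. Proof of the Upper Bounds

*Proof of Theorem 2.* Fix a generic perturbation. The trees and bars of a state also determine an integer flow for the original capacities, which we call the *rounded flow*. Its value $F^0$ is within $1/4$ of the true value $F$. Consequently $F^0$ never decreases in a run, and $0\le F^0\le v$. In one step the rounded flow changes by a multiple of the chain, so it stays fixed whenever $F^0$ does.

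At most $v$ steps raise $F^0$. At most $m$ steps are of type (a), since no arc becomes idle again. The other steps form at most $m+v+1$ *stretches* of consecutive steps of type (b), each with a fixed rounded flow. It suffices to bound the length $L$ of a stretch.

Let $\sigma_1,\dots,\sigma_L$ be the states from which its steps are taken. Let $\chi_t$ be the indicator of the nodes of $T_A$ in $\sigma_t$. Direct every arc as the rounded flow does, choosing arbitrarily where that flow is zero. Since (a) has priority, every arc joining the two trees of $\sigma_t$ is barred. Therefore
$$F(\sigma_t)=F^0+\sum_e\delta_e\bigl(\chi_t(\operatorname{tail}e)-\chi_t(\operatorname{head}e)\bigr).\tag{4}$$
The values $F(\sigma_t)$ increase strictly, so the $\chi_t$ are distinct. Thus $L\le2^{n-2}$, which proves the first assertion.

For the second we use a rank argument and a union bound, a technique familiar from the smoothed analysis of local search [5]. Concentrating the perturbation on a spanning tree makes the exponent depend on $n$ rather than $m$.

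Fix a spanning tree $R$, and put $r=\lceil\sqrt{n\log_2n}\,\rceil$. A *pattern* consists of a direction for each arc of $R$, together with $r$ linearly independent vectors $z_1,\dots,z_r$ on the nodes. These vectors must have entries in $\{0,1,-1\}$, vanish at $A$, and be constant on the classes of some common partition of the nodes into at most $r+2$ classes. The number of patterns is at most
$$\Gamma=2^n(r+2)^n3^{r(r+2)}=2^{O(n\log n)}.$$
Put
$$\eta=\frac1{8n},\qquad \epsilon=\frac{\eta}{6(2\Gamma)^{1/r}}=2^{-O(\sqrt{n\log n})}.$$
Choose the $\delta_e$ independently, uniformly in $[0,\eta]$ for $e\in R$ and uniformly in $[0,\epsilon/m]$ for the other arcs. Their sum is less than $1/4$, and the perturbation is generic with probability 1.

A pattern gives $r$ linear forms
$$\ell_j=\sum_{e\in R}\delta_e\bigl(z_j(\operatorname{tail}e)-z_j(\operatorname{head}e)\bigr).$$
They are linearly independent, because a vector vanishing at $A$ is determined by its differences along $R$. Their coefficient matrix is integral, so it has an $r\times r$ minor of absolute value at least 1. Conditioning on the variables outside this minor gives
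$$\Pr\bigl(|\ell_j|\le3\epsilon\text{ for all }j\bigr)\le(6\epsilon/\eta)^r=\frac1{2\Gamma}.$$
With probability at least $1/2$, therefore, no pattern has all its forms this small. Fix a generic perturbation with this property.

We claim that in every stretch
$$F(\sigma_{t+2^r})-F(\sigma_t)>\epsilon\qquad\text{whenever }t+2^r\le L.\tag{5}$$

Let $J$ be the set of tree arcs of $\sigma_t$ that are barred during these $2^r$ steps. Deleting $J$ from the trees of $\sigma_t$ leaves $|J|+2$ components. Each of the $2^r+1$ distinct vectors $\chi_t,\dots,\chi_{t+2^r}$ is constant on these components, equals 1 at $A$, and equals 0 at $B$. Hence $2^{|J|}>2^r$.

Let $e_1,\dots,e_r$ be the first $r$ arcs of $J$ to be barred. Suppose they first appear barred, after $\sigma_t$, in the states $\sigma_{t_1},\dots,\sigma_{t_r}$, where $t_1<\dots<t_r$. Put $z_j=\chi_{t_j}-\chi_t$.

The vector $z_j$ takes different values at the ends of $e_j$, whereas $z_1,\dots,z_{j-1}$ do not. So the $z_j$ are linearly independent. They vanish at $A$, and they are constant on the $r+2$ components obtained by deleting $e_1,\dots,e_r$. Together with the directions used in (4), they form a pattern.

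By (4), $\ell_j$ differs from $F(\sigma_{t_j})-F(\sigma_t)$ by at most $2\epsilon$, this being a bound on the contribution of the arcs outside $R$. If (5) failed, every $|\ell_j|$ would be at most $3\epsilon$. This contradicts the choice of the perturbation.

The value $F$ increases by at most $1/2$ in a stretch. Thus (5) gives
$$L\le2^r\Bigl(\frac1{2\epsilon}+1\Bigr)=2^{O(\sqrt{n\log n})}.\qquad∎$$

The last proof rests on an observation that Watanabe, Tanaka and Watanabe [10] used to exclude cycling: an arc cannot reenter while its end nearer the source remains attached to the source.

*Proof of Theorem 3.* All flows are integral, so at most $v$ steps change the flow. Consider a step that sends nothing. The arcs eligible for the bar are the tree arcs of the chain already saturated in its direction, and there are fewer than $n$ of them. Call one of them *critical*: the one nearest $A$ if any lies in $T_A$, and otherwise the one nearest $B$.

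Suppose a critical arc in $T_A$ is barred, and let $u$ be its end nearer $A$. No arc on the tree path from $A$ to $u$ is saturated in the direction away from $A$. A chain can traverse these arcs only in that direction, so none of them is barred while the flow remains unchanged. Thus $u$ stays in $T_A$. The critical arc carries flow out of $u$, and so it cannot reenter until the flow changes. The argument for $T_B$ is symmetric.

Critical arcs are therefore barred at most $m$ times for each of the at most $v+1$ flows. Each step that sends nothing bars its critical arc with conditional probability at least $1/n$. The expected number of such steps is consequently at most $(v+1)mn$. ∎

On the network $N$, random resolution of ties thus needs $O(n^5)$ steps in expectation, whatever the entering rule, while every perturbation of the capacities admits $2^{\Omega(\sqrt n)}$. We have not determined whether the factor $\sqrt{\log n}$ in the exponent of Theorem 2 is necessary.

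## REFERENCES

[1] Ahuja, R. K., T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[2] Christ, M., and M. Yannakakis, The Smoothed Complexity of Policy Iteration for Markov Decision Processes, arXiv:2212.00083, 2022.

[3] Cunningham, W. H., A Network Simplex Method, *Mathematical Programming* 11 (1976), 105–116.

[4] Cunningham, W. H., Theoretical Properties of the Network Simplex Method, *Mathematics of Operations Research* 4 (1979), 196–208.

[5] Etscheid, M., and H. Röglin, Smoothed Analysis of Local Search for the Maximum-Cut Problem, *ACM Transactions on Algorithms* 13 (2017).

[6] Finner, H., A Generalization of Hölder's Inequality and Some Probability Inequalities, *Annals of Probability* 20 (1992), 1893–1901.

[7] Fulkerson, D. R., and G. B. Dantzig, *Computation of Maximal Flows in Networks*, The RAND Corporation, Paper P-677, 1 April 1955.

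[8] Goldfarb, D., and J. Hao, A Primal Simplex Algorithm that Solves the Maximum Flow Problem in at Most $nm$ Pivots and $O(n^2m)$ Time, *Mathematical Programming* 47 (1990), 353–365.

[9] Michel, L., and A. Scott, Superpolynomial Smoothed Complexity of 3-FLIP in Local Max-Cut, arXiv:2310.19594, 2023.

[10] Watanabe, S., H. Tanaka, and Y. Watanabe, Network Simplex Algorithm Associated with the Maximum Flow Problem, arXiv:1706.04302, 2017.

[11] Zadeh, N., A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms, *Mathematical Programming* 5 (1973), 255–266.
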